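\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{A short proof of false discovery rate control\\ for single-index modulated multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each of many hypotheses comes with a preliminary and a primary $p$-value, the single-index modulated (SIM) procedure of Du and Zhang combines the two along a direction learned from the data. Their main theorem states that the procedure controls the false discovery rate asymptotically. We derive this theorem, and the two consistency theorems that accompany it, from one elementary uniform law of large numbers, which we prove. The direction and its threshold are treated as a single point of a compact set, so the thresholds of competing directions never have to be analyzed. The proof needs no Lipschitz or differentiability conditions.
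\end{abstract}

\section{Introduction}\label{sec:intro}

Studies in genomics and brain imaging test thousands of hypotheses at once, and usually measure their errors by the false discovery rate (FDR) \cite{BH}. A second statistic, such as the overall variance of a gene or the signal at nearby voxels, often indicates which hypotheses are promising. It may be used as a weight \cite{GRW}, as a filter \cite{BGH}, or as one coordinate of a multivariate $p$-value \cite{Chi}. These approaches rely on independence of the two statistics under the null. The SIM procedure of Du and Zhang \cite{DZ} does not. It projects each bivariate $p$-value to a single index, estimates the null distribution of the index by symmetry, and selects the direction that yields the most rejections.

Since the same data select the direction and perform the tests, the validity of the procedure requires proof. The proof in \cite{DZ}, the only one known to us, passes through five lemmas. Its central step shows that the empirical threshold converges to the population threshold uniformly over all directions. For this, the population FDR curve must cross the target level with a nonzero derivative, uniformly in the direction. Three Lipschitz conditions serve to carry convergence from one quantity to the next.

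We show that this central step can be omitted. Any limit point of the selected pair of threshold and direction satisfies the population constraint. It also rejects at least as much as any pair that satisfies the constraint strictly. These two facts identify the limiting direction, and FDR control follows in a few lines.

The ingredients have precedents. The limit-point argument is the standard one for optimization under an estimated constraint; see Pagnoncelli, Ahmed and Shapiro \cite{PAS}. Uniform convergence over half-planes is classical \cite{Rao}, and we prove the version we need by P\'olya's grid argument. The last step, which bounds the threshold from below and applies Fatou's lemma, comes from Storey, Taylor and Siegmund \cite{STS} and is also used in \cite{DZ}. Asymptotic FDR control for two cutoffs that jointly maximize the number of rejections is proved in \cite{DHZ,RCZ,ZN}. Those results concern rectangular regions that are selected and applied at one level. They do not cover the SIM procedure, which selects a half-plane at one level and recalibrates it at another.

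Section~\ref{sec:overview} recalls the procedure and sketches the argument. Section~\ref{sec:asym} states the theorems, and Section~\ref{sec:disc} comments on their scope. Appendix~\ref{app:proofs} contains the whole proof. Appendix~\ref{app:cond} checks that the assumptions of \cite{DZ} imply ours.

\section{Overview of the procedure and the proof}\label{sec:overview}

\subsection{Review of the SIM procedure}

We observe $(p_{i1},p_{i2})\in(0,1)^2$ for $i=1,\ldots,m$. The $m_0$ true null pairs share one distribution and the nonnull pairs share another, with $m_0/m\to\pi_0\in(0,1)$ and $\pi_1=1-\pi_0$. For $\theta\in\Theta=[0,\pi/2]$, the single index of a pair $(p_1,p_2)$ is
\[
p(\theta)=\Phi\bigl(\cos(\theta)\Phi^{-1}(p_1)+\sin(\theta)\Phi^{-1}(p_2)\bigr),
\]
where $\Phi$ is the standard normal distribution function. Write $F_0(t,\theta)$ and $F_1(t,\theta)$ for its null and nonnull distribution functions, and put $F=\pi_0F_0+\pi_1F_1$. Let $R(t,\theta)$ count the $i$ with $p_i(\theta)\le t$, and let $V(t,\theta)$ count the true nulls among them. Set
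\[
\FDP(t,\theta)=\frac{V(t,\theta)}{R(t,\theta)\vee1},\qquad \FDR(t,\theta)=E\{\FDP(t,\theta)\}.
\]

The theorems of \cite{DZ} concern their nonparametric method~II, and we drop that superscript. Put $U(s,\theta)=\#\{i:p_i(\theta)\ge s\}$ and $D(\theta)=U(1/2,\theta)+\#\{i:p_i(\theta)>1/2\}$. With $0/0=0$, the null distribution is estimated by reflection, an idea from \cite{ZFY}:
\begin{equation}\label{eq:F0hat}
\widehat F_0(t,\theta)=
\begin{cases}
U(1-t,\theta)/D(\theta), & 0\le t\le 1/2,\\
1-U(t,\theta)/D(\theta), & 1/2<t\le1.
\end{cases}
\end{equation}
For $0\le\lambda\le1/2$, the estimators of $\pi_0$ and of the FDR are
\[
\hat\pi_0(\lambda,\theta)=\frac{1-R(\lambda,\theta)/m}{1-\widehat F_0(\lambda,\theta)},\qquad
\widehat{\FDR}_\lambda(t,\theta)=\frac{\hat\pi_0(\lambda,\theta)\widehat F_0(t,\theta)}{\{R(t,\theta)\vee1\}/m}.
\]
Fix levels $\alpha,\alpha'\in(0,1)$ and a finite set $\Lambda\subset(0,1/2]$. The direction $\hat\theta$ is any measurable maximizer over $\Theta$ of $R(\hat t^*(\theta),\theta)$, where
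\begin{equation}\label{eq:tstar}
\hat t^*(\theta)=\sup\bigl\{t\in[0,1]: m\widehat F_0(t,\theta)\le\alpha'\{R(t,\theta)\vee1\}\bigr\}.
\end{equation}
Next, $\hat\lambda\in\Lambda$ is chosen from the data, by the algorithm in \cite{DZ} or by any other rule. The procedure rejects the hypotheses with $p_i(\hat\theta)\le\hat t$, where
\begin{equation}\label{eq:that}
\hat t=\sup\bigl\{t\in[0,1]:\widehat{\FDR}_{\hat\lambda}(t,\hat\theta)\le\alpha\bigr\}.
\end{equation}
The sets in \eqref{eq:tstar} and \eqref{eq:that} contain $0$, but need not contain their suprema.

The population threshold and the proportion it rejects are
\[
t^*(\theta)=\sup\{t\in[0,1]:F_0(t,\theta)\le\alpha'F(t,\theta)\},\qquad M(\theta)=F(t^*(\theta),\theta),
\]
and the optimal direction $\theta_0$ maximizes $M$. For continuous distributions we have $F_0=\alpha'F$ at $(t^*(\theta),\theta)$. Hence $M(\theta)$ is a fixed positive multiple of the power $F_1(t^*(\theta),\theta)$, and either may be used to define $\theta_0$. Finally, put
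\begin{equation}\label{eq:pibar}
\bar\pi(\lambda,\theta)=\frac{1-F(\lambda,\theta)}{1-F_0(\lambda,\theta)}
=\pi_0+\pi_1\frac{1-F_1(\lambda,\theta)}{1-F_0(\lambda,\theta)}\ \ge\ \pi_0,
\end{equation}
and, where $F(t,\theta)>0$, put $\FDR^\infty_\lambda(t,\theta)=\bar\pi(\lambda,\theta)F_0(t,\theta)/F(t,\theta)$.

\subsection{Outline of the proof}

\begin{itemize}
\item[(a)] Most pairs lie in a compact square, on which a small change of $\theta$ moves $p(\theta)$ only slightly. Pointwise convergence of the counts $V$ and $R$ is therefore uniform, and the estimators inherit this.
\item[(b)] Every limit point of $(\hat t^*(\hat\theta),\hat\theta)$ maximizes $F$ subject to $F_0\le\alpha'F$. Hence $\hat\theta\to\theta_0$.
\item[(c)] At $(\hat t,\theta_0)$ we have $\pi_0F_0\le\alpha F+o(1)$, while $F$ stays away from zero. Dividing gives $\FDP\le\alpha+o(1)$.
\end{itemize}

\section{Asymptotic justification}\label{sec:asym}

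The three theorems below are numbered as in \cite{DZ}. Their conditions (S1)--(S4) are listed in Appendix~\ref{app:proofs}. The first theorem gives the consistency of the selected direction.

\begin{theorem}\label{thm:1}
Under \textup{(S1)--(S4)}, $\hat\theta\to\theta_0$ almost surely.
\end{theorem}

The second shows that the FDR estimator is conservative simultaneously over thresholds.

\begin{theorem}\label{thm:2}
Let \textup{(S1)--(S4)} hold, and let $\delta\in(0,1]$ satisfy $F(\delta,\theta_0)>0$. Then, almost surely,
\begin{align*}
\liminf_{m\to\infty}\ \inf_{\delta\le t\le1}\bigl\{\widehat{\FDR}_{\hat\lambda}(t,\hat\theta)-\FDR(t,\theta_0)\bigr\}&\ge0,\\
\liminf_{m\to\infty}\ \inf_{\delta\le t\le1}\bigl\{\widehat{\FDR}_{\hat\lambda}(t,\hat\theta)-\FDP(t,\theta_0)\bigr\}&\ge0.
\end{align*}
\end{theorem}

The third is the main result, the validity of the fully data-driven procedure.

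\begin{theorem}\label{thm:3}
Let \textup{(S1)--(S4)} hold. Suppose that each $\lambda\in\Lambda$ has a point $t_\lambda\in(0,1]$ with $F(t_\lambda,\theta_0)>0$ and $\FDR^\infty_\lambda(t_\lambda,\theta_0)<\alpha$. Then $\limsup_{m\to\infty}\FDP(\hat t,\hat\theta)\le\alpha$ almost surely, and
\[
\limsup_{m\to\infty}E\{\FDP(\hat t,\hat\theta)\}\le\alpha .
\]
\end{theorem}

These statements contain the original ones, by the following comparison.

\begin{proposition}\label{prop:1}
In the setting of \cite{DZ}, conditions \textup{(C1)--(C10)} of that paper imply \textup{(S1)--(S4)}, and also $F(t,\theta_0)>0$ for all $t>0$.
\end{proposition}

\begin{remark}
The display in Theorem~3 of \cite{DZ} prints the subscript $\alpha'$ on the final threshold. Their definition (4.11) and their proof both use the level $\alpha$, as does \eqref{eq:that}. We read the limits in their Theorem~2 as lower limits.
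\end{remark}

\section{Discussion}\label{sec:disc}

The proof places no regularity requirement on the function $t^*(\theta)$, and its only crossing condition is at the single direction $\theta_0$. The form \eqref{eq:F0hat} of $\widehat F_0$ enters only through its uniform convergence to $F_0$. The theorems therefore extend to the parametric method~I whenever its estimator converges uniformly, which is the proviso made in \cite{DZ}.

We have kept the assumption $F_1(1/2,\theta)=1$ from \cite{DZ}. It makes the reflection estimator consistent, but it excludes exactly normal alternatives. Like the original results, ours give no rate of convergence and no finite-sample guarantee.

\appendix

\section{Proofs of main results}\label{app:proofs}

\subsection*{Conditions}
\begin{itemize}
\item[(S1)] For every $\theta$, the functions $F_0(\cdot,\theta)$ and $F_1(\cdot,\theta)$ are continuous. For every fixed $(t,\theta)$, almost surely, $V(t,\theta)/m\to\pi_0F_0(t,\theta)$ and $R(t,\theta)/m\to F(t,\theta)$.
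\item[(S2)] $F_0(t,\theta)+F_0(1-t,\theta)=1$ and $F_1(1/2,\theta)=1$ for all $t$ and $\theta$.
\item[(S3)] $\theta_0$ is the only maximizer of $M$.
\item[(S4)] There are points $s$ arbitrarily close to $t^*(\theta_0)$ with $F_0(s,\theta_0)<\alpha'F(s,\theta_0)$.
\end{itemize}
The convergence in (S1) is the weak dependence condition of \cite{STS}, imposed on each index. It holds, for example, when the pairs are independent.

\begin{lemma}\label{lem:1}
Under \textup{(S1)} and \textup{(S2)}, the functions $F_0$, $F$ and $\bar\pi$ are jointly continuous. Almost surely, uniformly in $t\in[0,1]$, $\lambda\in[0,1/2]$ and $\theta\in\Theta$,
\begin{equation}\label{eq:unif}
V/m=\pi_0F_0+o(1),\quad R/m=F+o(1),\quad \widehat F_0=F_0+o(1),\quad \hat\pi_0=\bar\pi+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Regard the counts and distribution functions as defined for all real $t$. If $(t_n,\theta_n)\to(t,\theta)$, the indicator of $\{p(\theta_n)\le t_n\}$ converges to that of $\{p(\theta)\le t\}$ unless $p(\theta)=t$, an event of probability zero. By dominated convergence, $F_0$ and $F$ are jointly continuous. They are constant for $t\le0$ and for $t\ge1$, so the continuity is uniform. Since $1-F_0(\lambda,\theta)\ge1/2$, the function $\bar\pi$ is also continuous.

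Fix an integer $k\ge1$. Because $p(0)=p_1$ and $p(\pi/2)=p_2$, condition (S1) at these two directions gives a square $K=[\eta,1-\eta]^2$, with $\eta>0$, that almost surely contains all but $m/k$ of the pairs for large $m$. The index is uniformly continuous on $K\times\Theta$. Hence there is a finite set of directions that contains, for each $\theta$, some $\theta'$ with $|\theta-\theta'|\le1/k$ and $|p(\theta)-p(\theta')|\le1/k$ on $K$. For large $m$, integers $0\le j<k$ and $j/k\le t\le(j+1)/k$, it follows that
\[
R\Bigl(\frac{j-1}{k},\theta'\Bigr)-\frac mk\ \le\ R(t,\theta)\ \le\ R\Bigl(\frac{j+2}{k},\theta'\Bigr)+\frac mk .
\]
Only finitely many counts occur in these bounds, and (S1) applies to each. Thus, almost surely,
\[
\limsup_{m\to\infty}\ \sup_{t,\theta}|R(t,\theta)/m-F(t,\theta)|\le 1/k+\omega(2/k),
\]
where $\omega$ is the modulus of continuity of $F$ in the maximum norm. Letting $k\to\infty$ proves the claim for $R$. The same inequalities hold for $V$, and prove the claim for $V$.

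Uniform convergence passes to left limits in $t$, and $F$ is continuous. So, by (S2), uniformly in $s\ge1/2$ and $\theta$,
\[
U(s,\theta)/m=1-F(s,\theta)+o(1)=\pi_0F_0(1-s,\theta)+o(1),
\]
and likewise $D(\theta)/m=2\{1-F(1/2,\theta)\}+o(1)=\pi_0+o(1)$. Substituting in \eqref{eq:F0hat} and using the symmetry of $F_0$ gives $\widehat F_0=F_0+o(1)$. The claim for $\hat\pi_0$ follows because $1-F_0(\lambda,\theta)\ge1/2$.
\end{proof}

From now on we work on the event of probability one on which \eqref{eq:unif} holds. Note that $(R\vee1)/m=F+o(1)$ as well.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Write $\tau=\hat t^*(\hat\theta)$. By \eqref{eq:unif}, there are $\varepsilon_m\to0$ such that the inequality in \eqref{eq:tstar} implies $F_0(t,\theta)\le\alpha'F(t,\theta)+\varepsilon_m$. Both sides are continuous in $t$, so this bound also holds at the supremum:
\[
F_0(\tau,\hat\theta)\le\alpha'F(\tau,\hat\theta)+\varepsilon_m .
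\]
Take any $s$ as in (S4). By \eqref{eq:unif}, $s\le\hat t^*(\theta_0)$ for large $m$. The definition of $\hat\theta$ then gives
\[
R(\tau,\hat\theta)\ge R(\hat t^*(\theta_0),\theta_0)\ge R(s,\theta_0).
\]
Let $(t,\theta)$ be any limit point of $(\tau,\hat\theta)$. The first display yields $F_0(t,\theta)\le\alpha'F(t,\theta)$, so $t\le t^*(\theta)$. The second, divided by $m$, yields $F(t,\theta)\ge F(s,\theta_0)$. Therefore
\[
M(\theta)\ge F(t,\theta)\ge F(s,\theta_0).
\]
Letting $s\to t^*(\theta_0)$ gives $M(\theta)\ge M(\theta_0)$, and so $\theta=\theta_0$ by (S3). As $[0,1]\times\Theta$ is compact, $\hat\theta\to\theta_0$.
\end{proof}

By Theorem~\ref{thm:1} and uniform continuity, \eqref{eq:unif} remains true with $\hat\theta$ on the left sides and $\theta_0$ on the right sides. That is, uniformly in $t$ and $\lambda$,
\begin{equation}\label{eq:plug}
\begin{aligned}
V(t,\hat\theta)/m&=\pi_0F_0(t,\theta_0)+o(1), &\qquad R(t,\hat\theta)/m&=F(t,\theta_0)+o(1),\\
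\widehat F_0(t,\hat\theta)&=F_0(t,\theta_0)+o(1), & \hat\pi_0(\lambda,\hat\theta)&=\bar\pi(\lambda,\theta_0)+o(1).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
For $t\in[\delta,1]$ put $g(t)=\pi_0F_0(t,\theta_0)/F(t,\theta_0)$. The denominator is at least $F(\delta,\theta_0)>0$. Hence \eqref{eq:plug} and \eqref{eq:pibar} give $\widehat{\FDR}_{\hat\lambda}(t,\hat\theta)\ge g(t)-o(1)$ uniformly on $[\delta,1]$, and \eqref{eq:unif} gives $\sup_{\delta\le t\le1}|\FDP(t,\theta_0)-g(t)|\to0$. This supremum is at most $1$, so its expectation tends to zero. Thus $\FDR(t,\theta_0)=g(t)+o(1)$ uniformly as well, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
By \eqref{eq:plug} and \eqref{eq:pibar}, there are $\varepsilon_m\to0$ such that every $t$ in the set in \eqref{eq:that} satisfies
\[
\pi_0F_0(t,\theta_0)\le\alpha F(t,\theta_0)+\varepsilon_m .
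\]
By continuity, so does the supremum $\hat t$.

For each of the finitely many $\lambda\in\Lambda$, \eqref{eq:plug} gives $\widehat{\FDR}_\lambda(t_\lambda,\hat\theta)\to\FDR_\lambda^\infty(t_\lambda,\theta_0)<\alpha$. Hence, for large $m$, we have $\hat t\ge t_{\hat\lambda}$ and $F(\hat t,\theta_0)\ge\min_{\lambda\in\Lambda}F(t_\lambda,\theta_0)>0$. We may therefore divide:
\[
\FDP(\hat t,\hat\theta)=\frac{\pi_0F_0(\hat t,\theta_0)+o(1)}{F(\hat t,\theta_0)+o(1)}\le\alpha+o(1).
\]
Since $0\le\FDP\le1$, Fatou's lemma gives the bound on the expectation.
\end{proof}

\section{Comparison with the original conditions}\label{app:cond}

This appendix only matches hypotheses, and is not used in Appendix~\ref{app:proofs}.

\begin{proof}[Proof of Proposition~\ref{prop:1}]
\emph{Condition \textup{(S1)}.} In Section~4 of \cite{DZ}, the index has a density under both the null and the nonnull, which gives continuity. Pointwise convergence of the counts is the starting point of their own proof; see their display (A.1), stated for $R/m$ as a consequence of (C1) and (C2). Here (C1) is $m_0/m\to\pi_0\in(0,1)$. As printed, (C2) asserts almost sure convergence of the null and nonnull empirical distribution functions only for the two coordinates, that is, for $\theta\in\{0,\pi/2\}$. We therefore check the other directions.

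Let $(\widehat G,G)$ be $(R/m,F)$ or $(V/m_0,F_0)$. Condition (C3) requires $\theta\mapsto\widehat G(q_a(\theta),\theta)$ to be Lipschitz, where $q_a(\theta)$ is the population quantile of rational order $a$. This function takes finitely many values, so it is constant and equals $\widehat G(q_a(0),0)$. By (C1) and (C2), it converges almost surely to a constant. Taking expectations identifies that constant as $G(q_a(\theta),\theta)$. Between the quantiles of orders $j/k$ and $(j+1)/k$, the function $G(\cdot,\theta)$ increases by at most $1/(\pi_0k)$, whether these are quantiles of $F$ or of $G$. Monotonicity now gives $\widehat G(t,\theta)\to G(t,\theta)$ almost surely for every $t$.

\emph{Conditions \textup{(S2)} and \textup{(S3)}, and positivity.} Condition (C4) makes the null law invariant under $(p_1,p_2)\mapsto(1-p_1,1-p_2)$, which sends $p(\theta)$ to $1-p(\theta)$. Condition (C5) is $F_1(1/2,\theta)=1$. Together they give (S2). Condition (C9) says that the maximum of $M$ at $\theta_0$ is well separated, which gives (S3). Condition (C6) is $\inf_\theta F(t,\theta)>0$ for every $t>0$.

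\emph{Condition \textup{(S4)}.} Put $t_0=t^*(\theta_0)$. By (S3), $F(t_0,\theta_0)=M(\theta_0)>0$, so $t_0>0$. Also $t_0<1$, because $\alpha'<1$. The ratio $F_0(\cdot,\theta_0)/F(\cdot,\theta_0)$ equals $\alpha'$ at $t_0$ and exceeds $\alpha'$ to the right of $t_0$. By (C8) it has a nonzero derivative at $t_0$. As observed in \cite{DZ}, this derivative must be positive. The ratio is therefore below $\alpha'$ immediately to the left of $t_0$, which is (S4).
\end{proof}

\end{document}
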